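\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CS}{\mathit{CS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Degeneracy and the Approximability of\\ Optimal Coalition Structures in Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{Weighted Graph Game}, agents are the vertices of a graph with positive, negative or zero edge weights, and a coalition earns the weight of the edges it contains. Bachrach, Kohli, Kolmogorov and Zadimoghaddam showed that the optimal coalition structure can be approximated on several families of sparse graphs. We study how much sparsity can give, and whether any other property of the graph can replace it.

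We give a deterministic $d$-approximation for graphs of degeneracy $d$. This is optimal up to a constant: ratio $\Omega(d)$ is NP-hard even for maximum degree $d$. For girth at least five, we give a randomized $O(d/\log d)$-approximation and a matching NP-hardness bound. Next, assuming that 3SAT requires circuits of size $2^{s^{\Omega(1)}}$ at all large input lengths $s$, we show that \emph{every} large $n$-vertex graph whose degeneracy $d$ exceeds a fixed power of $\log n$ is hard: no polynomial time algorithm achieves ratio $d^{c/\log\log n}$ for all weights on it, where $c>0$ is a constant. Finally, assuming $\mathrm P\ne\mathrm{NP}$, we classify all classes defined by finitely many forbidden induced subgraphs. Such a class admits a constant factor approximation exactly when its degeneracy is bounded, and an approximation scheme exactly when its treewidth is bounded.
\end{abstract}

\section{Introduction}

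Suppose an organization has to divide its members into teams. It knows which pairs of members affect each other, but whether a pair helps or hinders a team, and by how much, changes from project to project. Can we tell from the network alone whether a good division will be easy to compute?

The Weighted Graph Games (WGGs) of Deng and Papadimitriou~\cite{DP} model this situation. The task is to find a partition of the vertices, called a \emph{coalition structure}, that maximizes the total edge weight inside its parts. The same task is known as clique partitioning, and as welfare maximization in additively separable hedonic games. On general $n$-vertex graphs it is NP-hard to approximate within $n^{1-\epsilon}$~\cite{BKKZ,BCMSZ}.

Bachrach, Kohli, Kolmogorov and Zadimoghaddam~\cite{BKKZ} began the study of approximation on restricted networks. They obtained ratio $\Delta+1$ when each vertex has at most $\Delta$ positive edges, $O(k^2)$ for treewidth $k$, and $O(h^2\log h)$ for graphs excluding an $h$-vertex minor. These algorithms exploit sparsity in a simple way: they avoid every negative edge and collect a fixed share of the positive weight. Two questions remain. Can a more refined method do substantially better on sparse graphs? And is sparsity necessary, or are there dense networks on which the problem is easy to approximate?

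\emph{Our contribution}: We address both questions in terms of the degeneracy $d$ of the graph.
\begin{enumerate}
\item \emph{The best ratio on sparse graphs is $\Theta(d)$, unless $\mathrm P=\mathrm{NP}$.} We give a $d$-approximation (Theorem~\ref{thm:alg}), and show that ratio $c\Delta$ is NP-hard on graphs of maximum degree $\Delta$, for a constant $c>0$ and all large $\Delta$ (Theorem~\ref{thm:degree}). In particular, the $(\Delta+1)$-approximation of~\cite{BKKZ}, which only forms pairs, is optimal up to a constant. For girth at least five the corresponding bounds are of order $d/\log d$, with a randomized algorithm (Theorems~\ref{thm:girthhard} and~\ref{thm:girthalg}).
\item \emph{No dense network is easy.} Under a circuit lower bound hypothesis for 3SAT, ratio $d^{c/\log\log n}$ is unattainable on each individual large graph with $d\ge(\log n)^{1/c}$, even by an algorithm tailored to that graph (Theorem~\ref{thm:every}). For efficiently constructible families with $d=n^{\Omega(1)}$, a fixed power of $n$ is unattainable unless SAT has randomized subexponential algorithms (Theorem~\ref{thm:poly}).
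\item \emph{A trichotomy.} On a class defined by finitely many forbidden induced subgraphs, the problem is polynomial if the treewidth is bounded. Assuming $\mathrm P\ne\mathrm{NP}$, it has a constant factor approximation but no approximation scheme if only the degeneracy is bounded, and no constant factor approximation otherwise (Theorem~\ref{thm:tri}).
\end{enumerate}

The inapproximability results of~\cite{BKKZ} come from Independent Set. That problem has $o(d)$-approximations on $d$-degenerate graphs~\cite{Hall}, so a linear bound needs another source of hardness. We use cancellation between positive and negative edges of comparable weight inside a coalition.

{\bf Preliminaries:}
\begin{definition}
A WGG consists of a simple graph $G=(V,E)$ and weights $w:E\to\mathbb Q$. The value $v(C)$ of a coalition $C\subseteq V$ is the total weight of the edges with both ends in $C$. A coalition structure $\CS$ is a partition of $V$, and $v(\CS)=\sum_{C\in\CS}v(C)$. The maximum of $v(\CS)$ is denoted $\OPT$.
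\end{definition}

Zero weights are allowed, so a game on a subgraph of $G$ is also a game on $G$. The partition into singletons shows that $\OPT\ge0$. Also $\OPT\le w(E^+)$, the total weight of the positive edges. The \emph{degeneracy} of $G$ is the largest minimum degree of a subgraph. Equivalently, it is the least $d$ for which the vertices can be ordered so that each has at most $d$ earlier neighbors. Both the subgraph and the order can be found in polynomial time. A graph is \emph{$d$-degenerate} if its degeneracy is at most $d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the binary logarithm.

\section{Approximating the Optimal Coalition Structure}

\begin{definition}[OPT-CS-WGG]
Given a WGG, find a coalition structure of maximum value. An algorithm achieves ratio $\rho$ on a game if its output satisfies $\rho\cdot v(\CS)\ge\OPT$.
\end{definition}

\subsection{Hardness Results for Bounded Degree Graphs}

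We start with a gap version of testing whether a sparse quadratic form is negative on all nonnegative vectors. Closely related constant-gap statements appear in work on quantum proofs with nonnegative amplitudes~\cite{JW,BFM}. We prove the form that we need directly.

\begin{lemma}\label{lem:base}
There are an integer $K\ge1$, a rational $\eta\in(0,1]$, and a polynomial time map from 3-CNF formulas $\varphi$ to symmetric integer matrices $Q$ with the following properties. The index set of $Q$ has the form $[N]\times\{0,1\}$, and $\sum_j|Q_{ij}|\le K$ for every $i$.
\begin{itemize}
\item If $\varphi$ is satisfiable, the index set has a partition $S_0,S_1$ in which each $S_b$ contains exactly one of $(x,0),(x,1)$ for every $x$, and $\one_{S_b}^TQ\one_{S_b}\ge\eta N$ for $b=0,1$.
\item If $\varphi$ is unsatisfiable, then $f^TQf\le-\eta\|f\|^2$ for every real vector $f$ with $f(x,0)f(x,1)\ge0$ for all $x$.
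\end{itemize}
\end{lemma}
\begin{proof}
We use the gap hardness of Max-Cut in graphs of maximum degree three~\cite{BK}. It provides rational constants $\theta,\gamma\in(0,1)$ and a reduction from $\varphi$ to a graph $H$ on $[N]$ of maximum degree three, such that
\[
\max_{\sigma\in\{\pm1\}^N}\ \sum_{xy\in H}(-\sigma_x\sigma_y-\theta)
\]
is at least $\gamma N$ if $\varphi$ is satisfiable, and at most $-\gamma N$ otherwise. We also take an explicit expander multigraph $X$ on $[N]$ of bounded degree (see~\cite{Dinur}). By repeating its edges a constant number of times, we may assume that $\sum_{xy\in X}(r_x-r_y)^2\ge\|r\|^2$ whenever $\sum_xr_x=0$.

For a vector $f$, put $a_x=f(x,0)+f(x,1)$ and $s_x=f(x,0)-f(x,1)$, and define
\[
q(f)=-\sum_{xy\in H}(s_xs_y+\theta a_xa_y)-\Big(\frac{18}\gamma+4\Big)\sum_{xy\in X}(a_x-a_y)^2 .
\]
If $\varphi$ is satisfiable, take an optimal $\sigma$ and let $S_b=\{(x,b'):(-1)^{b+b'}=\sigma_x\}$. For $f=\one_{S_b}$ we have $a=\one$ and $s=\pm\sigma$, so $q(f)\ge\gamma N$.

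Suppose that $\varphi$ is unsatisfiable and $f(x,0)f(x,1)\ge0$ for all $x$. Then $\|a\|\ge\|f\|$ and $|s_x|\le|a_x|$, so $s_x=\sigma_xa_x$ for some $\sigma_x\in[-1,1]$. The first term of $q(f)$ equals $a^TBa$, where $B$ is symmetric with entry $(-\sigma_x\sigma_y-\theta)/2$ at each edge $xy$ of $H$. Its absolute row sums give $\|B\|\le3$. A multilinear function on $[-1,1]^N$ is maximized at a vertex of the cube, so $\one^TB\one\le-\gamma N$. Write $a=\bar a\one+r$ with $\sum_xr_x=0$. Then
\[
a^TBa\le-\gamma N\bar a^2+6\sqrt N|\bar a|\,\|r\|+3\|r\|^2\le-\frac\gamma2N\bar a^2+\Big(\frac{18}\gamma+3\Big)\|r\|^2 .
\]
Adding the second term gives $q(f)\le-\frac\gamma2N\bar a^2-\|r\|^2\le-\frac\gamma2\|a\|^2\le-\frac\gamma2\|f\|^2$.

The symmetric matrix of $q$ has bounded absolute row sums. Multiplying it by a fixed positive integer clears its denominators and gives $Q$, with $\eta=\gamma/2$.
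\end{proof}

A game has no diagonal weights, but a clique of identical agents simulates one, as in~\cite{ABHKS}. The error of this simulation is linear in the size of the clique, while the value in the satisfiable case is quadratic.

\begin{theorem}\label{thm:degree}
There is a constant $c>0$ such that, for every sufficiently large $\Delta$, OPT-CS-WGG is NP-hard to approximate within $c\Delta$ on graphs of maximum degree at most $\Delta$. This holds with integer weights bounded by an absolute constant.
\end{theorem}
\begin{proof}
Let $m=\lfloor\Delta/K\rfloor$. For each index $i$ of $Q$ create a block $V_i$ of $m$ agents. Whenever $Q_{ij}\ne0$, including when $i=j$, join all pairs of distinct agents from $V_i$ and $V_j$ by edges of weight $Q_{ij}$. There are $2Nm$ agents, each of degree at most $Km\le\Delta$. For a coalition $C$, let $f_C(i)=|C\cap V_i|$. Then
\[
2v(C)=f_C^TQf_C-\sum_iQ_{ii}f_C(i),
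\]
and the last sum has absolute value at most $K|C|$.

If $\varphi$ is unsatisfiable, then $v(C)\le K|C|/2$ for every $C$, so $\OPT\le KNm$. If $\varphi$ is satisfiable, the two coalitions $\bigcup_{i\in S_b}V_i$ give $\OPT\ge\eta Nm^2-KNm$. The ratio of these bounds is $\eta m/K-1=\Omega(\Delta)$.
\end{proof}

Short cycles can be removed at the cost of a logarithmic factor. We sample edges, following Trevisan~\cite{Trev}. The sampling takes place inside one fixed gadget, so the reduction stays deterministic. The next lemma is proved in Appendix I.

\begin{lemma}\label{lem:gadget}
For every integer $\chi\ge1$ and $\epsilon\in(0,1]$ there is a constant $A$ such that, for all integers $D,g\ge3$, there is a graph $\Gamma$ with the following properties. Its vertex set is a disjoint union of sets $X_1,\dots,X_\chi$ of the same size $m$, its maximum degree is at most $6\chi D$, and its girth exceeds $g$. Moreover, for all $a,b\in[\chi]$, possibly equal, and every partition $\mathcal P$ of $X_a\cup X_b$,
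\[
|Z-\mu|\le\epsilon\mu+Am\ln D,\qquad\text{where}\quad \mu=\frac Dm\sum_{C\in\mathcal P}|C\cap X_a|\,|C\cap X_b|
\]
and $Z$ counts the ordered adjacent pairs $(x,y)\in X_a\times X_b$ that lie in a common part.
\end{lemma}

\begin{theorem}\label{thm:girthhard}
There is a constant $c>0$ such that, for every fixed $g$ and every sufficiently large fixed $\Delta$, OPT-CS-WGG is NP-hard to approximate within $c\Delta/\log\Delta$ on graphs of maximum degree at most $\Delta$ and girth greater than $g$.
\end{theorem}
\begin{proof}
The off-diagonal nonzero entries of $Q$ define a graph of maximum degree at most $K$. Color it greedily with $\chi=K^2+1$ colors so that indices at distance one or two get different colors. Let $\kappa(i)$ be the color of $i$. Take $\Gamma$ from Lemma~\ref{lem:gadget} with $\epsilon=\eta/(2K)$ and $D=\lfloor\Delta/(6\chi)\rfloor$. It does not depend on $\varphi$.

The block $V_i$ now consists of the agents $(i,x)$ with $x\in X_{\kappa(i)}$. Join $(i,x)$ and $(j,y)$ with weight $Q_{ij}$ when $Q_{ij}\ne0$ and $xy$ is an edge of $\Gamma$. The map $(i,x)\mapsto x$ preserves edges, and by the choice of colors it is injective on each neighborhood. Hence all degrees are at most $6\chi D\le\Delta$. Each cycle maps to a closed non-backtracking walk in $\Gamma$, so its length exceeds $g$.

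Put $p=D/m$ and $f_C(i)=|C\cap V_i|$. Apply Lemma~\ref{lem:gadget} to each ordered pair of blocks with $Q_{ij}\neq0$, and use $\sum_{i,j}|Q_{ij}|f(i)f(j)\le K\|f\|^2$. For every $\CS$ we obtain
\[
\Big|2v(\CS)-p\sum_{C\in\CS}f_C^TQf_C\Big|\le\frac{\eta p}2\sum_{C\in\CS}\|f_C\|^2+2KANm\ln D .
\]
If $\varphi$ is unsatisfiable, this gives $\OPT\le KANm\ln D$. If it is satisfiable, the two coalitions $\bigcup_{i\in S_b}V_i$ have $\sum_C\|f_C\|^2=2Nm^2$ and $\sum_Cf_C^TQf_C\ge2\eta Nm^2$. They give $\OPT\ge\frac\eta2NmD-KANm\ln D$. The ratio is $\Omega(D/\ln D)$, with a constant independent of $g$.
\end{proof}

\subsection{Hardness Results for Prescribed Graphs}

So far the reduction has chosen the graph. Now the graph is given, and only the weights may be chosen. We first construct hard bipartite games, and then show that every graph of large degeneracy can simulate every small bipartite game.

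\begin{lemma}\label{lem:bip}
There is a constant $\beta>1$ such that, given $\varphi$ and $t\ge1$, one can construct a game on a bipartite graph with $k=(2N)^t$ agents on each side, where $N$ is as in Lemma~\ref{lem:base}, in time polynomial in $k$ and $|\varphi|$. It has $\OPT\ge\beta^tk$ if $\varphi$ is satisfiable, and $\OPT\le k$ otherwise.
\end{lemma}
\begin{proof}
Let $\epsilon=\eta/(2K^2)$, $\beta=1+\epsilon\eta$ and $M=I+\epsilon Q$. Note that $\|Q\|\le K$ and $\epsilon K\le1/2$. Say that the indices $(x,0)$ and $(x,1)$ \emph{clash}. Each side of the game consists of all $t$-tuples of indices. The edge between the left agent $(i_1,\dots,i_t)$ and the right agent $(j_1,\dots,j_t)$ has weight $\prod_rM_{i_rj_r}$, unless $i_r$ clashes with $j_r$ for some $r$. In that case its weight is $-\Lambda$, where $\Lambda$ is one more than the sum of the absolute values of the entries of $M^{\otimes t}$.

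Suppose $\varphi$ is satisfiable. For each $b\in\{0,1\}^t$ form a coalition from the left and right copies of $S_{b_1}\times\dots\times S_{b_t}$. These coalitions partition the agents and contain no clash. Their total value is
\[
\big(\one_{S_0}^TM\one_{S_0}+\one_{S_1}^TM\one_{S_1}\big)^t\ge(2N+2\epsilon\eta N)^t=\beta^tk .
\]

Suppose $\varphi$ is unsatisfiable. We claim that if no index in $S$ clashes with an index in $T$, then the submatrix $M[S,T]$ has norm at most one. The set $J=S\cap T$ contains no clashing pair, so Lemma~\ref{lem:base} applies to every real vector supported on $J$. Thus the eigenvalues of $M[J,J]$ lie in $[0,1-\epsilon\eta]$. Splitting $S$ and $T$ at $J$ divides $M[S,T]$ into four blocks. The three other than $M[J,J]$ contain no diagonal entry of $M$, so each has norm at most $\epsilon K$. Therefore $\|M[S,T]\|\le\|M'\|$, where
\[
M'=\begin{pmatrix}1-\epsilon\eta&\epsilon K\\ \epsilon K&\epsilon K\end{pmatrix}.
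\]
The matrix $I-M'$ is positive semidefinite, because $\epsilon\eta(1-\epsilon K)\ge\epsilon\eta/2=\epsilon^2K^2$. As $M'$ is symmetric with nonnegative entries, $\|M'\|\le1$. This proves the claim.

An optimal structure has no edge of weight $-\Lambda$ inside a coalition. Take one of its coalitions $C$, with left part $L$ and right part $R$, and let $L_r,R_r$ be their projections to coordinate $r$. No index in $L_r$ clashes with one in $R_r$. Hence
\[
v(C)\le\sqrt{|L||R|}\ \Big\|\bigotimes_rM[L_r,R_r]\Big\|\le\sqrt{|L||R|}\le|C|/2 .
\]
Summing over the coalitions gives $\OPT\le k$.
\end{proof}

Taking $t$ constant shows that every constant ratio is NP-hard on bipartite graphs. The next lemma needs no regularity or expansion of the host graph.

\begin{lemma}\label{lem:embed}
There is a randomized polynomial time algorithm that takes a bipartite game $B$ with $k$ agents on each side, and a graph $G$ with $n\ge2$ vertices and degeneracy $d\ge1000k^2\ln^2n$. It outputs a number $\lambda>0$ and weights $w$ on $G$, each zero or a weight of $B$, such that with probability at least $3/4$,
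\[
\tfrac12\lambda\,\OPT(B)\le\OPT(G,w)\le2\lambda\,\OPT(B).
\]
\end{lemma}
\begin{proof}
Write $B_{ij}$ for the weight between left agent $i$ and right agent $j$, with zero for a non-edge. The hypothesis implies $n>400$ and $k\le n$. Take a subgraph of $G$ with minimum degree $d$, on $n'$ vertices. Put each of its vertices into a set $R$ independently with probability $p=1/(200k\ln n)$, and give each member of $R$ a uniformly random type in $[k]$. Let $L$ be the rest of the subgraph.

A given vertex has no neighbor of a given type with probability at most $e^{-pd/k}\le n^{-5}$. By Markov's inequality, $|R|\le10pn'$ with probability at least $0.9$. So, except with probability $0.1+n^{-3}$, every $u\in L$ has a neighbor of every type, and
\[
|L|\ge n'/2\ge10k|R|\ln n .
\]
Assume that this happens, and put $\lambda=|L|/k$. For each $u\in L$ and $j\in[k]$, fix one neighbor $r_j(u)$ of type $j$. Only now choose, independently for each $u\in L$, a uniformly random $i(u)\in[k]$. Give the edge between $u$ and $r_j(u)$ the weight $B_{i(u),j}$, and give all other edges of $G$ weight zero.

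Once a partition $\mathcal P$ of $R$ is fixed, the vertices of $L$ can choose their coalitions separately. Thus $\OPT(G,w)=\max_{\mathcal P}\sum_{u\in L}b_u(\mathcal P,i(u))$, where
\[
b_u(\mathcal P,i)=\max\Big\{0,\ \max_{C\in\mathcal P}\sum_{j:\,r_j(u)\in C}B_{ij}\Big\}.
\]
For a fixed $u$, the partition $\mathcal P$ induces a partition of the right side of $B$ through $j\mapsto r_j(u)$. The sum $\sum_ib_u(\mathcal P,i)$ is the value of its best extension to all of $B$. Hence
\[
\sum_{i\in[k]}b_u(\mathcal P,i)\le\OPT(B).
\]
Equality holds for every $u$ when $\mathcal P$ is the partition $\mathcal P^*$ that groups $R$ by type according to an optimal structure of $B$.

If $\OPT(B)=0$ we are done. Otherwise $Y_{\mathcal P}=\sum_ub_u(\mathcal P,i(u))/\OPT(B)$ is a sum of independent variables in $[0,1]$. Its mean is at most $\lambda$, with equality for $\mathcal P^*$. Chernoff bounds give $\Pr[Y_{\mathcal P}\ge2\lambda]\le e^{-\lambda/3}$ and $\Pr[Y_{\mathcal P^*}\le\lambda/2]\le e^{-\lambda/8}$. There are at most $n^{|R|}$ partitions, and $\lambda\ge10|R|\ln n$ with $|R|\ge1$. A union bound shows that these events have total probability at most $n^{-2}+n^{-1}$. The overall failure probability is below $1/4$.
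\end{proof}

We use the following \emph{circuit hypothesis}: there is a $\delta>0$ such that, for all sufficiently large $s$, no circuit of size $2^{s^\delta}$ decides 3SAT on inputs of length $s$.

\begin{theorem}\label{thm:every}
Under the circuit hypothesis there is a constant $c>0$ with the following property. Fix any polynomial time algorithm for OPT-CS-WGG, and let $n$ be sufficiently large. Then every $n$-vertex graph $G$ of degeneracy $d\ge(\log n)^{1/c}$ has weights on which the algorithm fails to achieve ratio $d^{c/\log\log n}$. This holds even if the algorithm receives advice of polynomial length that depends on $G$.
\end{theorem}
\begin{proof}
Let $x=\log d/\log\log n\ge1/c$, and suppose that the algorithm achieves ratio $\rho=2^{cx}$ for all weights on $G$. Set $s=\lceil(\log n)^{2/\delta}\rceil$, so that $2^{s^\delta}\ge n^{\log n}$. For formulas of length $s$, Lemma~\ref{lem:base} gives $2N\le(\log n)^b$, where the constant $b$ depends only on $\delta$.

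Given such a formula, apply Lemma~\ref{lem:bip} with $t=\lfloor x/(3b)\rfloor$. Then $k\le d^{1/3}$. Choose $c\le1/9$ so small that $\beta^{x/(3b)-1}>4\cdot2^{cx}$ for all $x\ge1/c$. This ensures that $t\ge1$ and $\beta^t>4\rho$. For large $n$ we have $d^{1/3}\ge\log^3n\ge1000\ln^2n$, so Lemma~\ref{lem:embed} turns the game into weights on $G$.

Run the algorithm on these weights. With probability at least $3/4$, the value of its output is at least $\lambda\beta^tk/(2\rho)>2\lambda k$ for a satisfiable formula, and at most $2\lambda k$ for an unsatisfiable one. Hardwire $G$ and the advice, take the majority of $O(s)$ repetitions, and fix random bits that work for all inputs of length $s$. The resulting circuit decides 3SAT at length $s$ and has size $n^{O(1)}<2^{s^\delta}$. For large $n$ this is a contradiction.
\end{proof}

Some threshold of this kind is necessary. A disjoint union of cliques of size $\lfloor\log n\rfloor$ has degeneracy $\lfloor\log n\rfloor-1$, and dynamic programming over subsets solves every game on it in polynomial time.

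For polynomially large degeneracy, Lemma~\ref{lem:embed} also gives a polynomial lower bound. It uses Khot's theorem on balanced bicliques~\cite{Khot}, and the proof is in Appendix I.

\begin{theorem}\label{thm:poly}
Assume that for some $\delta>0$, SAT has no randomized algorithm with running time $2^{s^\delta}$. Let $\mathcal G$ be a class of graphs for which a polynomial time algorithm, given $D$ in unary, outputs a member of degeneracy at least $D$. Then for some $c>0$, OPT-CS-WGG has no polynomial time $n^c$-approximation on $\mathcal G$.
\end{theorem}

\subsection{Approximation for Degenerate Graphs}

As in~\cite{BKKZ}, our algorithm separates the ends of every negative edge and is measured against $w(E^+)$. It removes vertices one at a time. A removed vertex leaves behind penalties on the pairs that could prevent it from joining a profitable coalition.

\begin{lemma}\label{lem:elim}
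Let $G$ be $d$-degenerate, with $d\ge1$, and let $F\subseteq E$. Let $c$ assign rational numbers to all unordered pairs of vertices, with positive numbers only on $E\setminus F$. In polynomial time one can find a partition $\CS$ that separates the ends of every edge of $F$ and satisfies $c(\CS)\ge\frac1d\sum c$. Here $c(\CS)$ is the sum over pairs in a common part, and $\sum c$ is the sum over all pairs.
\end{lemma}
\begin{proof}
We use induction on the number of vertices. Let $z$ have degree at most $d$, and define
\[
U=\{u:c(uz)>0\},\qquad Y=\{y:c(yz)<0\},\qquad X=\{x:xz\in F\}.
\]
The set $U$ is disjoint from $X\cup Y$, and $|U|+|X|\le d$. Put $W^+=\sum_{u\in U}c(uz)$ and $W^-=-\sum_{y\in Y}c(yz)$. Let $c_0$ be the restriction of $c$ to the pairs avoiding $z$. If $U$ is empty, make $z$ a singleton and apply induction to $c_0$.

Otherwise, consider a partition $\CS$ of $V\setminus\{z\}$. Write $[u\sim x]$ for the indicator that $u$ and $x$ share a part. For $u\in U$ let
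\[
g_u(\CS)=c(uz)\Big(1-\sum_{x\in X}[u\sim x]\Big)+\sum_{y\in Y}c(yz)[u\sim y].
\]
If the part of $u$ avoids $X$, then $z$ may join it and gains at least $g_u(\CS)$. If it meets $X$, then $g_u(\CS)\le0$, and $z$ gains at least $g_u(\CS)$ by staying alone. The best permitted placement of $z$ therefore gains at least the average
\[
\frac1{|U|}\sum_{u\in U}g_u(\CS)=\frac{W^+}{|U|}+c_1(\CS).
\]
Here $c_1$ is a nonpositive function on pairs, independent of $\CS$, with $\sum c_1=-|X|W^+/|U|-W^-$.

Apply induction to $c_0+c_1$, and then place $z$ as well as permitted. The result has value at least
\[
\frac1d\Big(\sum c_0-W^-\Big)+\frac{W^+}{|U|}\Big(1-\frac{|X|}d\Big)\ge\frac1d\Big(\sum c_0-W^-+W^+\Big)=\frac1d\sum c .
\]
Each step multiplies the common denominator by at most $d$, and $\sum|c|$ by at most $d+1$. So all numbers have polynomial length.
\end{proof}

\begin{theorem}\label{thm:alg}
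On $d$-degenerate graphs, with $d\ge1$, a deterministic polynomial time algorithm finds a coalition structure of value at least $w(E^+)/d$. In particular, it achieves ratio $d$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:elim} with $F$ the set of negative edges, $c=w$ on $E^+$, and $c=0$ elsewhere.
\end{proof}

The fraction $1/d$ cannot be improved. On $K_{d+1}$, give weight $1$ to the edges at one vertex and $-1$ to all others. Then $w(E^+)=d$ and $\OPT=1$.

Graphs of treewidth $k$ are $k$-degenerate, and graphs excluding an $h$-vertex minor are $O(h\sqrt{\log h})$-degenerate~\cite{Thom}. Theorem~\ref{thm:alg} thus lowers the ratios $O(k^2)$ and $O(h^2\log h)$ of~\cite{BKKZ} to $k$ and $O(h\sqrt{\log h})$. Its running time is polynomial even when $k$ and $h$ grow.

\subsection{Graphs Without Short Cycles}

To match Theorem~\ref{thm:girthhard} we use the random process that Martinsson~\cite{Mart} introduced for fractional coloring. What we add is an estimate for selecting both ends of a positive edge.

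\begin{theorem}\label{thm:girthalg}
On $d$-degenerate graphs of girth at least five, with $d\ge2$, a randomized polynomial time algorithm finds a coalition structure of expected value $\Omega(\frac{\log d}d)\,w(E^+)$.
\end{theorem}
\begin{proof}
Order the vertices so that each has at most $d$ earlier neighbors. Let $B(x)$ be the set of earlier vertices joined to $x$ by a negative edge, and let $\tau=\ln d/(8d)$. We select a random set $I$ by visiting the vertices in order. At $x$, put $X_x=\sum_{y\in B(x)}\lambda_y$ and
\[
\lambda_x=\min\{1,\tau e^{X_x}\}\cdot[B(x)\cap I=\emptyset],
\]
and select $x$ with probability $1-e^{-\lambda_x}$. The set $I$ contains no negative edge.

For the analysis we also consider \emph{forced} runs, in which some selection decisions are fixed in advance and the rule is otherwise unchanged. Take any run in which no vertex of $B(x)$ is forced. Comparing the probabilities of individual outcomes shows that $e^{X_x}[B(x)\cap I=\emptyset]$ is the density, with respect to this run, of the run that also forces all of $B(x)$ to be unselected. So this variable has mean one, and
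\begin{equation}\label{eq:mean}
\E\lambda_x\le\tau .
\end{equation}
In particular, $\Pr[x\in I]\le\tau$ in the original process.

Let $xy$ be a positive edge and let $T=B(x)\cup B(y)$. The union is disjoint, as there are no triangles. Let $\E^*$ refer to the run that forces $x,y$ to be selected and $T$ to be unselected. Comparing outcomes again,
\[
\Pr[x,y\in I]=\E^*\big[e^{-X_x-X_y}(1-e^{-\lambda_x})(1-e^{-\lambda_y})\big].
\]
There are no cycles of length three or four, so for $z\in T$ the set $B(z)$ avoids $T\cup\{x,y\}$. Hence~\eqref{eq:mean} applies to $z$ in the forced run, and $\E^*[X_x+X_y]\le2d\tau=\frac14\ln d$. With probability at least $1/2$ we then have $X_x+X_y\le\frac12\ln d$. In this event $\lambda_x=\tau e^{X_x}\le1$, so $e^{-X_x}(1-e^{-\lambda_x})\ge\tau/2$, and likewise for $y$. Thus $\Pr[x,y\in I]\ge\tau^2/8$.

Draw $r=\lfloor1/(4\tau)\rfloor\ge1/(8\tau)$ independent sets in this way. Each vertex joins the first set that contains it, and stays alone if there is none. No coalition contains a negative edge. Each positive edge is collected with probability at least $r(1-2\tau r)\tau^2/8\ge\tau/128$. Computing the selection probabilities to polynomially many bits changes this bound only negligibly.
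\end{proof}

\subsection{Classes with Forbidden Induced Subgraphs}

Let $\mathcal F$ be a finite set of graphs, and let $\mathcal G$ be the class of graphs with no induced subgraph in $\mathcal F$. We count edgeless graphs as complete bipartite. A \emph{tripod} is a forest in which every component has at most three leaves. We use two known results.
\begin{itemize}
\item For every forest $T$ and integer $r$, the graphs with no induced $T$ and no $K_{r,r}$ subgraph have bounded degeneracy~\cite{KP,SSS}.
\item $\mathcal G$ has bounded treewidth if and only if $\mathcal F$ contains a complete graph, a complete bipartite graph, a tripod, and the line graph of a tripod~\cite{LR}.
\end{itemize}

\begin{theorem}\label{thm:tri}
Let $\mathcal G$ be defined by finitely many forbidden induced subgraphs, and assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item If $\mathcal G$ has bounded treewidth, OPT-CS-WGG on $\mathcal G$ is solvable in polynomial time.
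\item If $\mathcal G$ has bounded degeneracy and unbounded treewidth, the problem has a polynomial time constant factor approximation, but no polynomial time approximation scheme.
\item If $\mathcal G$ has unbounded degeneracy, the problem has no polynomial time constant factor approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is known~\cite{CSz,VPJ}. Let $\ell$ be the largest order of a graph in $\mathcal F$.

Suppose $\mathcal F$ contains a complete graph, a complete bipartite graph and a forest. By Ramsey's theorem, a large enough $K_{r,r}$ subgraph would contain an induced copy of one of the first two. So $\mathcal G$ has bounded degeneracy by~\cite{KP,SSS}. If instead one of the three kinds is missing from $\mathcal F$, then $\mathcal G$ contains all complete graphs, all complete bipartite graphs, or all graphs of girth greater than $\ell$, respectively. Each of these families has unbounded degeneracy. Every constant ratio is NP-hard on the first two by Lemma~\ref{lem:bip}, and on the third by Theorem~\ref{thm:girthhard}. This proves part 3.

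In part 2 the approximation is given by Theorem~\ref{thm:alg}. By the previous paragraph and~\cite{LR}, $\mathcal F$ contains no tripod, or no line graph of a tripod. Call a graph \emph{long} if it arises from a graph of maximum degree at most three by replacing each edge with a path of $\ell+1$ edges. Every subgraph of a long graph with at most $\ell$ vertices, or with at most $\ell$ edges, is a tripod. So $\mathcal G$ contains all long graphs, or all their line graphs.

Take the game $(G,w)$ from the proof of Theorem~\ref{thm:degree}, with a constant $m\ge3K/\eta$. It has bounded degrees and weights, and its optima in the two cases differ by $\Omega(n)$. Replace each vertex $u$ by a path on $\max\{2,\deg u\}$ vertices, attach the edges at $u$ to distinct vertices of this path, and subdivide to obtain a long graph $J$ with $O(n)$ vertices. Both $J$ and its line graph contain $G$ as a minor: the branch set of $u$ comes from its subdivided path, and each subdivided edge of $G$ is assigned to one of its ends.

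In whichever of these two graphs belongs to $\mathcal G$, put weight $w(uu')$ on one edge between the branch sets of each adjacent pair $u,u'$. Put weight $\Lambda$ on a spanning tree of each branch set, where the constant $\Lambda$ exceeds the total absolute weight at any vertex of $G$. All other weights are zero. If a branch set is split, making it a coalition of its own increases the value. So the new optimum is $\OPT(G,w)$ plus $\Lambda$ times the number of tree edges. It is $O(n)$, and the gap is still $\Omega(n)$. This rules out an approximation scheme.
\end{proof}

\section{Conclusions and Related Work}

We determined the approximability of OPT-CS-WGG up to a constant factor in terms of maximum degree and of degeneracy, assuming $\mathrm P\ne\mathrm{NP}$. We also showed that the sparsity used in~\cite{BKKZ} is necessary for a constant ratio on classes with finitely many forbidden induced subgraphs. Under the circuit hypothesis, it is necessary on all classes up to a polylogarithmic bound on the degeneracy.

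Voice, Polukarov and Jennings~\cite{VPJ} studied exact coalition structure generation on graphs of bounded treewidth and on minor-free graphs. Bullinger et al.~\cite{BCMSZ} restrict the weights in place of the graph. They prove $n^{1-\epsilon}$ hardness for bounded weights, and give a randomized $O(\log n)$-approximation when the total weight is nonnegative. Romero, Wrochna and \v Zivn\'y~\cite{RWZ} study which classes of structures allow approximation schemes for Max-CSPs. Their payoffs are nonnegative, so the cancellation used here does not arise.

Several of our tools have precedents beyond those already cited. Tensor products were used to amplify the hardness of quadratic programs in~\cite{ABHKS}. The union bound over a small sampled side in Lemma~\ref{lem:embed} is in the spirit of subsampling theorems for constraint satisfaction~\cite{BHHS}.

Three questions remain open. The first is the best constant in front of $d$. The second is whether the exponent $c/\log\log n$ in Theorem~\ref{thm:every} can be made a constant. The third is to classify the classes whose degeneracy is unbounded but at most polylogarithmic. Appendix II shows that degeneracy alone cannot decide this last case, even for classes closed under subgraphs.

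\section{Appendix I: Detailed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $m=g(\chi D)^g$ and $p=D/m$. Start with the random graph on $\chi m$ vertices with edge probability $p$.

Fix $a,b$ and a partition of $X_a\cup X_b$ into at most $D$ parts. Then $\mu-D\le\E Z\le\mu$, the difference coming from the pairs $(x,x)$. The variable $Z$ is a sum of independent variables with values in $\{0,1\}$ or $\{0,2\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{t(Z-\E Z)}\le e^{2t^2\mu}$ for $|t|\le1/2$. Taking $t=\pm\epsilon/2$ gives
\[
\Pr\big[|Z-\E Z|\ge\epsilon\mu+y\big]\le2e^{-\epsilon y/2}.
\]
There are at most $\chi^2D^{2m}$ choices of $a$, $b$ and the partition. With $y=\frac2\epsilon\big(2m\ln D+\ln(8\chi^2)\big)$, none of these events occurs with probability at least $3/4$.

The expected number of cycles of length at most $g$ is at most $g(\chi D)^g=m$. For $j>6\chi D$, a vertex has degree at least $j$ with probability at most $(e\chi D/j)^j\le2^{-j}$. So the expected number of edges at vertices of degree above $6\chi D$ is at most $\chi m$. Delete these edges, and one edge from each short cycle. With probability at least $3/4$ this deletes at most $4(\chi+1)m$ edges, which changes each $Z$ by at most $8(\chi+1)m$.

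Hence there is a graph $\Gamma$ with the required degree and girth in which
\[
|Z-\mu|\le\epsilon\mu+A'm\ln D
\]
for all partitions into at most $D$ parts. Here $A'$ depends only on $\chi$ and $\epsilon$.

Now take an arbitrary partition. Give each part an independent random label in $[D]$, and merge parts with equal labels. Neither $Z$ nor $\mu$ decreases. Their expected increases are at most $6\chi Dm/D=6\chi m$ and $pm^2/D=m$, respectively. So for some labeling the two increases total at most $(6\chi+1)m$. The bound for the merged partition then gives $|Z-\mu|\le\epsilon\mu+A'm\ln D+2(6\chi+1)m$ for the original one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For a bipartite graph $H$ with $N$ vertices on each side, let $\omega$ be the largest integer with $K_{\omega,\omega}\subseteq H$. Under our assumption, the gap reduction of Khot~\cite{Khot} shows that for some $c'>0$, no randomized polynomial time algorithm estimates $\omega$ within a factor $N^{c'}$. We may assume that $\omega\ge1$ and that $N$ is large.

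Take $k=N^{11}$ agents on each side, and place $k$ copies of $H$ on them by independent, uniformly random, side-preserving injections. A \emph{ring} is a cyclic alternating sequence of $r$ distinct copies and $r$ distinct agents, with $2\le r\le4$, in which each agent belongs to the two copies next to it. The expected number of rings is at most
\[
\sum_{r=2}^4k^r(2k)^r(N/k)^{2r}\le48N^8 .
\]
Discard one copy from each ring. Define a bipartite game $B$ by giving weight $1$ to the edges of the remaining copies, and weight $-k^2$ to all other left-right pairs.

Each coalition $C$ of an optimal structure is a biclique of unit edges. A four-cycle of unit edges that do not all come from one copy would produce a ring. If both sides of $C$ have at least two agents, then any two of its edges lie on a common four-cycle, so all its edges come from one copy. In every case the smaller side of $C$ has at most $\omega$ agents. Thus $v(C)\le\omega|C|$ and $\OPT(B)\le2k\omega$.

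For a lower bound, fix a $K_{\omega,\omega}$ in $H$ and consider its images in the first $\lfloor k/(100\omega)\rfloor$ copies. A given edge of one image has an end in another image with probability at most $1/50$. So with probability at least $0.96$, this happens for at most half of these edges. With probability at least $0.99$, at most $4800N^8$ copies are discarded, and their images contain $o(k\omega)$ edges. Form a coalition from the unshared agents of each remaining image. This shows that $\OPT(B)\ge k\omega/300$ with probability at least $0.95$.

Construct $G\in\mathcal G$ of degeneracy at least $k^3$. It has $n=N^{O(1)}$ vertices, so Lemma~\ref{lem:embed} applies to $B$ and $G$. An $n^c$-approximation on $\mathcal G$ now estimates $\omega$ within a factor $O(n^c)$ with probability at least $0.7$. For small enough $c$ this contradicts Khot's theorem.
\end{proof}

\section{Appendix II: Why the Trichotomy Does Not Extend to All Hereditary Classes}

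One might expect part 3 of Theorem~\ref{thm:tri} to hold without the finiteness of $\mathcal F$. It does not, because degeneracy can build up over scales so far apart that a given input is hard at only one of them.

\begin{theorem}
There is a class of graphs that is closed under subgraphs, has unbounded degeneracy, and admits a polynomial time $5$-approximation for OPT-CS-WGG.
\end{theorem}
\begin{proof}
Let $G_1=K_2$, whose edge has \emph{level} 1. Given $G_j$ with $n_j$ vertices, take an $n_j$-regular graph of girth greater than $2^{n_j}$~\cite{ES}. Replace each of its vertices by a copy of $G_j$, attaching the $n_j$ incident edges to distinct vertices of the copy. This gives $G_{j+1}$. The new edges form a perfect matching and have level $j+1$. The graph $G_j$ is $j$-regular, so the class of all subgraphs of these graphs has unbounded degeneracy. A cycle whose highest level is $i+1\ge2$ lies in one copy of $G_{i+1}$, and contracting the copies of $G_i$ shows that its length exceeds $2^{n_i}$.

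Let $G$ be a member with $n\ge4$ vertices, and let $j$ be the largest index with $h=2^{n_j}\le n$. No cycle of $G$ has an edge of level $j+2$ or more. Let $F$ be the set of edges of $G$ that lie on cycles of length at most $h$. They all have level at most $j$, so each component of $(V,F)$ has at most $n_j\le\log n$ vertices. Every cycle using only levels up to $j$ has length at most $n_j\le h$, and so lies in $F$. Hence $E\setminus F$ is the union of a forest and a matching, the latter consisting of the edges of level $j+1$. As $h\ge4$, no edge of $E\setminus F$ lies on a triangle.

We compute two coalition structures. The first solves exactly the game induced on each component of $(V,F)$, in time $3^{\log n}n^{O(1)}$. Its value $v_1$ satisfies $\OPT\le v_1+w(E^+\setminus F)$.

For the second, take a maximum weight forest in $E^+\setminus F$, which has at least half the weight of that set. Split it into two star forests by parity of depth, and use the stars of the heavier one as coalitions. These stars are induced subgraphs, since their edges lie on no triangle. So the value $v_2$ is at least $w(E^+\setminus F)/4$.

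It follows that $\OPT\le v_1+4v_2\le5\max\{v_1,v_2\}$. The algorithm need not know $h$. It tries each $h\in\{4,\dots,n\}$ for which the components of $(V,F)$ have at most $\log n$ vertices, and returns the best structure found.
\end{proof}

\end{document}
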